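# Popularity in Microfounded Social Networks: A Phase Transition at Large Gregariousness

Claude

*Autonomous unpublished manuscript*

**Abstract.** People acquire followers through chance meetings and through introductions. In the model of Alaa, Ahuja and van der Schaar, an agent meets a stranger with probability $\gamma$, and otherwise a friend of a friend, until it has $L$ friends. Their popularity growth theorems concern $\gamma=0$ and $\gamma=1$. We treat every $0<\gamma<1$, for societies that are fully homophilic or are non-homophilic with a common $L$. For a type with population share $p$ (take $p=1$ without homophily), let $q=\gamma p/(\gamma p+1-\gamma)$. We prove that, for large $L$, the largest popularity at date $t$ almost surely lies between $t^{b-\epsilon}$ and $t^{b+\epsilon}$ for all large $t$. Here $b=1$ for $q\le 1/2$ and $b=4q(1-q)$ for $q\ge 1/2$. For $q\ge1/2$ the same bounds hold for every agent. In that range a minority overtakes a majority whenever both are sufficiently gregarious. We also give an explicit lower exponent for every $L\ge3$. Finally, we show that the exponent $(L-1)/L$ previously stated for $\gamma=0$ is incorrect for $L=3$, $L=4$ and all $L\ge70$.

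## I. Introduction

Social networks grow by search. A researcher finds papers in the bibliographies of other papers, and a user finds accounts through those she already follows. Alaa, Ahuja and van der Schaar [1] model this process with agents who meet one person per date and link when it benefits them. Four parameters describe the society: the type distribution, homophily, social gregariousness $L$, and structural opportunism $\gamma$.

Theorems 4 and 6 of [1] state that expected popularity has order $\log t$ when $\gamma=1$ and order $t^{(L-1)/L}$ when $\gamma=0$. From these two cases, [1] concludes that gregariousness decides which types become popular and that population shares do not matter. We determine the growth exponent between the two extremes in the limit of large $L$, and we find that these roles are reversed.

### A. Preview of the results

All results concern fully homophilic societies and non-homophilic societies with a common gregariousness.

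**1- A phase transition in popularity:** For $0<\gamma<1$ and large $L$, growth is governed by the probability $q$ that a new link goes to a stranger. For $q\ge1/2$, every agent's exponent is close to $4q(1-q)$. For $q<1/2$, a finite group of early agents has nearly linear popularity (Section III).

**2- An advantage for minorities:** Homophilic minorities reject most strangers, so they have a smaller $q$. Among sufficiently gregarious types with $1/2\le q<1$, the smallest type has the most popular members (Section III).

**3- A correction for fully opportunistic agents:** For $\gamma=0$ and $L\in\{3,4\}$, every agent's popularity grows with an exponent above $(L-1)/L$. For $L\ge70$, some agent's expected popularity is not even sublinear (Section IV).

### B. Related works

Earlier work falls into three groups. The first consists of *microfounded models*: [1] and its extended version [2], which likewise finds no significant role for the type distribution in popularity growth.

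The second studies *local search by mean-field approximation* [3]–[5]. In [3], [4], search stops one step beyond a random contact. In [1] each new friend opens further introductions, so an agent's indegree does not determine its chance of being found.

The third, and closest, gives *rigorous results for random-walk attachment*. Chebolu and Melsted [6] found the exponent $4q(1-q)$ and the threshold $1/2$ for expected degrees in the random surfer model. Banerjee, Bhamidi and Huang [7] proved almost sure exponents of the form $\inf_z F(z)/z$, and condensation at the root, for a general class of trees. These formulas, and the use of weighted path counts, originate there.

Those results do not cover the present model. A random walk follows a given link with a probability that is unaffected by the rest of the graph, so expected path counts satisfy closed linear equations. Here an agent samples without replacement from a *union* of overlapping friend lists, whose size depends on the evolving network. Our main work is to control this overlap. We use a size-biasing decomposition in the spirit of [8]. A potential function was used to bound distances to the initial graph in the forest fire model in [9], and our argument for $\gamma=0$ is related to that idea.

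## II. Model

### A. Network model

The network starts empty. At each date $t=1,2,\dots$ one individual, labelled $t$, is born. Types are independent, and type $k$ has probability $p_k>0$. Let $G^t$ be the directed network at the end of date $t$ and $\mathcal F_t$ the history up to then. If $u$ links to $v$, then $v$ is a *friend* of $u$. We write $N(u)$ for the set of friends of $u$. The *popularity* $\deg_i^-(t)$ is the indegree of $i$ in $G^t$.

### B. The meeting process

At date $t$, each $j\le t$ who is still searching has one meeting. Let $\mathcal K$ be the set of friends of friends of $j$ in $G^{t-1}$, excluding $j$ and its current friends. (The latter exclusion is explicit in [2] and implicit in Theorem 1 of [1].) Everyone else born by date $t$, other than $j$ and its friends, is a *stranger*.

With probability $\gamma$, $j$ meets a uniform stranger. Otherwise it meets a uniform member of $\mathcal K$. If one set is empty the other is used, and if both are empty $j$ waits. Meetings on the same date are conditionally independent.

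### C. Agents' actions

In a fully homophilic society, the utility model of [1] reduces to a simple rule. An individual of type $k$ links to exactly those it meets who share its type, until it has $L_k=L_k^*(k,0)$ friends. It is then *finished*. In a non-homophilic society with a common gregariousness, every meeting produces a link, which is the same as having a single type.

### D. The exogenous parameters

Fix a type with share $p\in(0,1]$ and gregariousness $L\ge3$, and fix $\gamma\in[0,1)$. From now on, *agent* means an individual of this type. Put
$$q=\frac{\gamma p}{\gamma p+1-\gamma}.$$
Let $w_1=1$ and $w_s=q$ for $s\ge2$. Let $\kappa_r=rL$ if $q>0$, and $\kappa_r=r(L-1)+1$ if $q=0$. Define
$$F(z)=\sum_{s=1}^L w_s\prod_{r=s}^{L-1}\Big(1+\frac{(1-q)(z-1)}{\kappa_r}\Big),\qquad \beta_L(q)=\inf_{z>0}\frac{F(z)}{z}.$$

"Large $L$" means above a threshold that depends only on $p$, $\gamma$ and any stated tolerance. Dates tend to infinity with $L$ fixed. An event holds *with overwhelming probability* (w.o.p.) if it fails at date $t$ with probability $O(t^{-A})$ for every $A$. All proofs are in the appendices.

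## III. Popularity acquisition: how fast does a following grow?

We begin with a bound for all parameter values.

**Theorem 1** *(Popularity gained through chains of introductions).* For $L\ge3$ and $0\le\gamma<1$, almost surely every agent $i$ satisfies
$$\liminf_{t\to\infty}\frac{\log\deg_i^-(t)}{\log t}\ge\beta_L(q).$$
If $q>0$, then $\beta_L(q)\to4q(1-q)$ as $L\to\infty$.

The coefficient of $z^d$ in $F$ accounts for newcomers who meet a stranger and then advance $d$ steps towards $i$. When strangers supply most links, the bound is asymptotically sharp.

**Theorem 2** *(Popularity growth under weak opportunism).* Let $1/2<q<1$ and $\epsilon>0$. For large $L$, w.o.p.,
$$\max_i\deg_i^-(t)\le t^{4q(1-q)+\epsilon}.$$

When introductions supply most links, the earliest agents do better than Theorem 1 suggests.

**Theorem 3** *(Strong opportunism concentrates popularity).* Let $0<q<1/2$. For large $L$, almost surely there is a finite $T_0$ such that, for all large $t$,
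$$\max_{i\le T_0}\deg_i^-(t)\ge t^{1-L^{-1/21}}.$$
If $p=1$, the bound holds for agent $1$ itself.

Together, the three theorems give our main result.

**Corollary 1** *(The popularity exponent).* Let $0<\gamma<1$ and $\epsilon>0$, and put
$$b(q)=\begin{cases}1,&q\le1/2,\\ 4q(1-q),&q\ge1/2.\end{cases}$$
For large $L$, almost surely for all large $t$,
$$t^{b(q)-\epsilon}\le\max_i\deg_i^-(t)\le t^{b(q)+\epsilon}.$$
If $q\ge1/2$, these bounds also hold eventually for the popularity of each fixed agent, and for its expected popularity given its type.

Thus the limiting exponent depends on the population share. This has a direct consequence for the ranking of types.

**Corollary 2** *(Minorities overtake majorities).* In a fully homophilic society with $0<\gamma<1$, suppose that $p_1<p_2$ and $\gamma p_1\ge1-\gamma$. For all large $L_1$ and $L_2$, almost surely each member of type 1 eventually becomes more popular than all members of type 2. Its expected popularity also eventually exceeds that of any fixed member of type 2.

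For example, $\gamma=0.9$ and shares $0.2$ and $0.8$ give limiting exponents $45/49\approx0.92$ and $720/1681\approx0.43$. The minority wins even when $L_2$ is much larger than $L_1$. Hence the gregariousness criterion in Corollary 3 of [1] fails in this range.

## IV. Full opportunism: does popularity stay sublinear?

We now take $\gamma=0$, where [1] states the exponent $(L-1)/L$ for every agent.

**Corollary 3** *(Faster growth with three or four friends).* We have
$$\beta_3(0)=\frac{6+4\sqrt2}{15}>\frac23,\qquad \beta_4(0)\ge\frac{211}{280}>\frac34.$$
So for $\gamma=0$ and $L\in\{3,4\}$, every agent's lower growth exponent exceeds $(L-1)/L$, both almost surely and in expectation.

For more gregarious agents, no sublinear rate can hold for everyone.

**Theorem 4** *(Linear popularity along a sequence of dates).* If $\gamma=0$ and $L\ge70$, there is a fixed birth date $i$ such that
$$\limsup_{t\to\infty}\frac{\mathbb E[\deg_i^-(t)\mid i\text{ is an agent}]}{t}>0.$$

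## V. Discussion and Future Extensions

### A. Network prediction

Opportunism and population share enter the limiting exponent only through $q$, which is approximately the fraction of a type's links made with strangers. For large $L$, the model therefore predicts the growth of the largest popularity from this one fraction.

### B. Open questions

We have not determined the exact exponent at a fixed $L$, and the thresholds on $L$ in Theorems 2 and 3 are not explicit. For $q<1/2$, the exponent of an arbitrary fixed agent remains open. So do the case $\gamma=0$ with $5\le L\le69$, intermediate homophily, and non-homophilic societies with unequal gregariousness.

## Appendix A: One agent at a time

Positive constants $c,C$ may change from line to line and never depend on $L$ or the date. The symbols $O(\cdot)$ and $o(\cdot)$ refer to large dates and may depend on $L$. Let $n_t$ be the number of agents born by date $t$, and let $\Delta_t=\lceil\log^2(t+2)\rceil$. Quantities attached to individuals of other types are zero. A property that holds w.o.p. holds w.o.p. at all dates in $[t^\epsilon,t]$ simultaneously, and almost surely at all large dates.

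**Lemma 1** *(Concentration).* For $j\le t$, let $X_j\in[0,1]$ be $\mathcal F_{j+\Delta_t-1}$-measurable, and let $m_j=\mathbb E[X_j\mid\mathcal F_{j-1}]$. For $0<\epsilon\le1$, with probability at least $1-2\Delta_te^{-\Delta_t}$,
$$\Big|\sum X_j-\sum m_j\Big|\le\epsilon\sum m_j+\Delta_t^2/\epsilon.$$

*Proof.* Since $e^x\le1+x+x^2$ for $|x|\le1$, the products of $\exp(\pm\epsilon(X_j-m_j)-\epsilon^2m_j)$ along a residue class modulo $\Delta_t$ are supermartingales. Apply Markov's inequality to each class and sign. ∎

Let $H$ be a large loopless digraph with all outdegrees equal to $L$. Its *exploration* is the following random list $v_1,\dots,v_L$. Put
$$Q_r=\bigcup_{a\le r}\big(\{v_a\}\cup N(v_a)\big),\qquad K_r=Q_r\setminus\{v_1,\dots,v_r\}.$$
The vertex $v_1$ is uniform. With probability $1-q$, $v_{r+1}$ is uniform on $K_r$, and otherwise it is uniform outside $Q_r$. Every list of distinct vertices has $L-r+1\le|K_r|\le rL$, and the exploration has $|K_r|\le\kappa_r$.

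A friend met as a stranger is a *root*, and the link to it is a *root link*. In the exploration, the roots are $v_1$ and those $v_{r+1}\notin K_r$.

At date $j$, an agent is *recent* if it was born at or after $j-\Delta_j^2$. A list is *admissible* if it contains no recent agent. Agent $j$ is *regular* if it finishes before date $j+\Delta_j$, its list of friends is admissible, and all these friends had finished by date $j-1$.

Let $\mathcal E_j\in\mathcal F_{j-1}$ be the event that $|n_{j-1}-pj|\le j^{2/3}$ and every agent $u\le j-\Delta_j$ finished before date $u+\Delta_j$. Let $H_j$ be $G^{j-1}$ restricted to agents, with unfinished lists completed by any fixed rule. Unfinished agents count as irregular in $H_j$.

**Lemma 2** *(Reduction to the exploration).* The event $\mathcal E_j$ holds w.o.p. On $\mathcal E_j$, condition on $\mathcal F_{j-1}$ and on $j$ being an agent. Then:

(a) The probability that $j$ is irregular is $O(\Delta_j^3/j)$. So is the probability that the exploration of $H_j$ is inadmissible.

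(b) The probability that $j$ is regular with a given admissible list is $1+O(j^{-1/4})$ times the probability of that list in the exploration, uniformly over lists.

*Proof.* Except with probability $O(e^{-c\Delta_j})$, we have $n_s\ge ps/2$ for all $s\ge\Delta_j/2$. While this holds, each meeting at such a date gives a link with conditional probability at least $p/3$. So any given agent needs more than $\Delta_j$ dates with probability $O(e^{-c\Delta_j})$. With Hoeffding's inequality for $n_{j-1}$, this proves the first assertion. The same tail bound applies to $j$ conditionally on $\mathcal F_{j-1}$, on $\mathcal E_j$.

Call a meeting of $j$ *close* if it occurs before date $j+\Delta_j$ and is with a stranger born at or after $j-2\Delta_j^2$. Each meeting is close with conditional probability $O(\Delta_j^2/j)$. Every friend is reached from a root by fewer than $L$ links. On $\mathcal E_j$, each link formed before date $j+\Delta_j$ increases the label by at most $2\Delta_j$. So if $j$ finishes in time and has no close meeting, it is regular. The same reasoning applies in $H_j$, which proves (a).

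Along an admissible list, the set $\mathcal K$ after $r\ge1$ links equals $K_r$. At each date before $j+\Delta_j$, agent $j$ links:

- to a given member of $K_r$ with probability $(1-\gamma)/|K_r|$;
- to a given stranger of its type with probability $\gamma/(j+O(\Delta_j))$;
- to someone with probability $1-\gamma+\gamma p+O(j^{-1/3})$.

For the first link, replace $\gamma$ by $1$. Sum over waiting times, using the full geometric series for an upper bound and its first $\lfloor\Delta_j/L\rfloor$ terms for a lower bound. This gives (b). ∎

Let $B_\rho(u)$ be the set of agents reached from $u$ by a walk of at most $\rho$ root links, including $u$. Call $u$ *$\rho$-plain* if every member of $B_\rho(u)$ is regular and is reached by exactly one such walk. The ball is then a rooted tree. Plainness is determined when $u$ finishes.

**Lemma 3** *(Root links are locally a forest).* Fix $\rho$ and $\epsilon>0$. W.o.p., each agent belongs to at most $t^\epsilon$ balls $B_\rho(u)$ of $G^t$, and all but $t^\epsilon$ agents born by date $t$ are $\rho$-plain.

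*Proof.* A given agent is a root of a regular $j$ with conditional probability $O(1/j)$. By Lemmas 1 and 2, for every $\epsilon>0$, w.o.p. there are at most $t^\epsilon$ irregular agents and each agent receives at most $t^\epsilon$ root links. This gives the first claim, and the second for $\rho=0$.

A regular $j$ is $(\rho+1)$-plain if its roots are $\rho$-plain and have disjoint $\rho$-balls. By induction and the first claim, w.o.p. this fails with conditional probability $O(j^{-1+\epsilon/2})$. Apply Lemma 1. ∎

In particular, w.o.p., a new root in $H_j$ has probability $1-o(1)$ of being $\rho$-plain with a ball that avoids any prescribed set of bounded size.

**Lemma 4** *(From distance to popularity).* Fix a finite set of birth dates. Let $V_k(t)$ count the agents with a path of length at most $k$ in $G^t$ to an agent in this set. Almost surely, for all large $t$ and all $2\le k\le t$,
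$$V_{k-1}(2t)\ge cL^{-2}V_k(t)-\log^8t.$$

*Proof.* For $t<j\le2t$, the exploration starts within distance $k$ of the set with probability at least $V_k(t)/(2t)$. With probability at least $(1-q)^2/(2L^2)$, it then follows a shortest path for two steps or until that path ends. This puts $j$ within distance $k-1$. Apply Lemmas 1 and 2, a union bound over $k$, and Borel–Cantelli. ∎

## Appendix B: Proof of Theorem 1

For $0\le a<1$, the product $\prod_{r=s}^{L-1}(1+a/r)$ is at most $C(L/s)^a$, and is asymptotic to $(L/s)^a$ as $s\to\infty$. Hence
$$\lim_{L\to\infty}\frac1L\sum_{s=1}^Lw_s\prod_{r=s}^{L-1}\Big(1+\frac ar\Big)=\frac q{1-a}.\tag{1}$$
Put $f(y)=q/(1-(1-q)y)$. For $q>0$, (1) gives $F(yL)/(yL)\to f(y)/y$ on $0<y<1/(1-q)$. These functions are convex in $\log y$. The limit has a strict interior minimum $4q(1-q)$ at $y=1/(2(1-q))$. Therefore $\beta_L(q)\to4q(1-q)$.

*A test function.* Write $\beta=\beta_L(q)$ and $F(z)=\sum_df_dz^d$. The value $F(L)$ is the $L$-th term of the recursion $S_1=1$, $S_{r+1}=S_r(1+(1-q)(L-1)/\kappa_r)+q$. By induction $S_r\le r$, so $\beta\le1$.

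Since $f_0,f_1,f_2>0$, the infimum defining $\beta$ is attained at some $z_0$. The random walk with step $1-d$ of probability $f_dz_0^{d-1}/\beta$ has mean zero. By the local limit theorem, its probability of return after $m$ steps has order $m^{-1/2}$.

Consider the matrix on $\{1,\dots,\bar k\}$ with entry $f_d$ in position $(k,k+1-d)$. For $\bar k>2Lm$, a central diagonal entry of its $m$-th power is $\beta^m$ times that return probability. So for any $\lambda<\beta$, we can choose $\bar k\ge10$ for which its Perron eigenvalue exceeds $\lambda$.

Let $\chi_0$ be the positive eigenvector, with maximum $1$ and extended by zero. Put $\chi(k)=\max_{k'\ge k}\chi_0(k')$. Then
$$\sum_df_d\,\chi\big(1+(k-d)^+\big)\ge\lambda\chi(k)\qquad(k\ge0).\tag{2}$$
Indeed, the left side is nonincreasing in $k$ and is at least $\lambda\chi_0(k)$.

*Growth.* Let $D_t(u)$ be the distance from $u$ to $i$ in $G^t$, and let $\Psi_t=\sum_u\chi(D_t(u))$. Write $D=D_{j-1}$ and $n=n_{j-1}$. Let $U$ be a set of at most $n/(2L)$ agents with $D\le\bar k$.

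In the exploration of $H_j$, no root before step $s$ lies in $U$ with probability at least $1-2L|U|/n$. Given such a past, each member of $U$, with at most $L^2$ exceptions, is chosen as a root at step $s$ with probability at least $w_s/n$.

After that, $\min_{a\le r}D(v_a)$, while positive, decreases at step $r+1$ with conditional probability at least $(1-q)/\kappa_r$. This is because the next agent on a shortest path from a minimizer lies in $K_r$. Summing over the first root in $U$ and using (2),
$$\mathbb E\,\chi\big(1+\min_aD(v_a)\big)\ge\Big(1-\frac{2L|U|}n\Big)\frac\lambda n\sum_{u\in U}\chi(D(u))-\frac{L^3}n.$$

Take $U$ as large as possible subject to $|U|\le\delta n$, with $\delta$ small. By Lemmas 1 and 2, for each $\lambda'<\lambda$ there is $\delta'>0$ such that almost surely, for large $t$,
$$\Psi_t\ge A_t-\log^8t,\qquad A_t=\sum_{j\le t}\min\{\lambda'\Psi_{j-1}/j,\ \delta'\}.$$

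Define $V_k$ for the set $\{i\}$. With conditional probability $pV_k(j-1)/(j-1)$, the newborn $j$ is an agent and links at once to someone within distance $k$. The conditional Borel–Cantelli lemma and induction give $\liminf V_k(t)/\log^kt>0$. Thus $\Psi_t\ge\log^9t$ eventually, and so $\Psi_t\ge(1-o(1))A_t$.

For $\lambda''<\lambda'$ and large $t$, it follows that $A_t\ge A_{t-1}+\min\{\lambda''A_{t-1}/t,\delta'\}$. Since $\lambda''<1$, this gives $\liminf A_t/t^{\lambda''}>0$. Finally $V_{\bar k}\ge\Psi$, and $\bar k-1$ applications of Lemma 4 transfer the bound to $V_1=1+\deg_i^-$. Let $\lambda''\uparrow\beta$. ∎

## Appendix C: Overlap and steering

A *steered exploration* has a fixed set $J$ of steps at which the next agent is selected, among those not yet chosen, by an arbitrary randomized rule depending on the past. All other steps are *ordinary* exploration steps.

**Lemma 5** *(Expansion survives steering).* Let $q>0$ and $0<x<x_*:=\min\{1,q/(1-q)\}$. For large $L$, w.o.p., every steered exploration of $H_j$ has these properties:

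(a) Given any past, an ordinary step increases $|K_r|$ by at least $xL$ with probability at least $q-1/L$.

(b) If at most $r^{3/4}$ of the first $r$ steps are steered, then $\mathbb P(|K_r|<x^2rL)\le Ce^{-cr}$.

*Proof.* Given $x$ and $\rho$, put $N^*(u)=N(u)\cap B_\rho(u)$. Call $u$ *local* if it is $\rho$-plain and $|N^*(u)|\ge xL$. Call $x\in[0,1]$ *attainable* if some $\rho$ independent of $L$ has this property: for every $A$ and all large $L$, w.o.p. all but $L^{-A}t$ agents born by date $t$ are local. By Lemma 3, $0$ is attainable.

Suppose that $x$ is attainable with radius $\rho$. Fix $d$ independent of $L$, and put $\sigma=(d+1)\rho$. Call $u$ *sound* if it is $\sigma$-plain and all of $B_\sigma(u)$ is local. For every $A$ and large $L$, w.o.p. all but $L^{-A}t$ agents are sound. To see this, increase the radius one unit at a time. A new agent has a root in an exceptional set with probability at most $CL$ times the density of that set. By Lemmas 1–3, each unit therefore multiplies the bound on the exceptional density by at most $CL$.

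*Accept* a root chosen at an ordinary step if it is sound and its $\sigma$-ball avoids $Q_r$ and all earlier accepted balls. Each ordinary step yields an accepted root with conditional probability at least $q-1/L$. This proves (a) for $x$.

The accepted balls form a forest. For $0\le a\le d$, let $U_a(r)$ be the union of the sets $N^*(v_s)$ over $s\le r$ with $v_s$ in the forest at depth at most $a\rho$. Put $U_{-1}=\emptyset$ and $Z_a=|U_a|/L$. The increments of $Z_a$ lie in $[0,1]$.

Members of $U_{a-1}(r)$ have depth at most $a\rho$, and all but $r$ of them lie in $K_r$. An agent belongs to $N^*(v)$ for at most $\rho$ of these $v$, since $v$ must be one of its $\rho$ nearest ancestors. Hence
$$\sum_{v\in U_{a-1}(r)\cap K_r}|N^*(v)\setminus U_a(r)|\ge\big(|U_{a-1}(r)|-r\big)xL-\rho rL.$$
Each member of $K_r$ is chosen with probability at least $(1-q)/(rL)$. So at an ordinary step $r+1\ge2$,
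$$\mathbb E[Z_a(r+1)-Z_a(r)\mid\text{past}]\ge x\Big(q+(1-q)\frac{Z_{a-1}(r)}r\Big)-\frac{\rho+2}L.\tag{3}$$

Let $y_{-1}=0$ and $y_a=x(q+(1-q)y_{a-1})$, so that $y_a\to xf(x)$. Under the hypothesis of (b), for every $\eta>0$ and large $L$,
$$\mathbb P\big(Z_a(s)\ge y_as-\eta r\text{ for all }s\le r\big)\ge1-Ce^{-cr}.\tag{4}$$
We prove this by induction on $a$. On the event for $a-1$ with tolerance $\eta'$, (3) shows that the conditional means of the first $s$ increments fall short of $y_as$ by at most
$$\sum_{m\le r}\min\{1,\eta'r/m\}+r^{3/4}+1+(\rho+2)r/L.$$
This is at most $\eta r/2$ when $\eta'$ is small and $r,L$ are large. Azuma's maximal inequality gives (4), and bounded $r$ is absorbed into $C$.

We have $|K_r|\ge LZ_d(r)-r$ and
$$f(x)-x=\frac{(1-x)(q-(1-q)x)}{1-(1-q)x}>0\qquad(0\le x<x_*).$$
Taking $d$ large proves (b) for every attainable $x\in(0,x_*)$.

It remains to show that all such $x$ are attainable. Take $J=\emptyset$ and $r=L$. Step $s+1$ selects a forest agent with probability at least $q+(1-q)Z_d(s)/s-2/L$. Also $q+(1-q)y_d\to f(x)$. Fix $x'<f(x)$ and take $d$ large. By (4) and Azuma's inequality, with probability $1-Ce^{-cL}$ at least $x'L$ selected agents lie in the forest, and hence in $B_{\sigma+1}(j)$.

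By Lemmas 1–3, $x'$ is attainable. The attainable values form an interval, whose supremum $\bar x$ thus satisfies $\bar x\ge f(\bar x)$. Hence $\bar x\ge x_*$. ∎

**Lemma 6** *(Size-biasing is steering).* Let $0=S_0\le S_1\le\dots\le S_L$, where $S_r$ is a function of $v_1,\dots,v_r$. Suppose that, given these agents,
$$\mathbb E\big[(S_{r+1}-S_r)\mathbf 1_{v_{r+1}\notin K_r}\big]\le w_{r+1}\Gamma,\qquad \mathbb E\big[(S_{r+1}-S_r)\mathbf 1_{v_{r+1}\in K_r}\big]\le\alpha_rS_r,$$
where $\Gamma$ is constant and $\alpha_r$ may depend on the past. Then $S_L\,d\mathbb P=\Gamma\sum_sw_s\,d\mu_s$, where the finite measure $\mu_s$ is built as follows:

- steps before $s$ are ordinary;
- step $s$ is steered, with mass at most $1$;
- each later step $r+1$ is the sum of an ordinary step of mass $1$ and a steered step of mass at most $\alpha_r$.

*Proof.* Multiply the probability of $(v_1,\dots,v_{r+1})$ by
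$$S_{r+1}=S_r+S_r\frac{S_{r+1}-S_r}{S_r}\mathbf 1_{v_{r+1}\in K_r}+(S_{r+1}-S_r)\mathbf 1_{v_{r+1}\notin K_r},$$
with $0/0=0$. The first two terms extend $S_r\,d\mathbb P$ by an ordinary and a steered step. The third starts $\mu_{r+1}$. Iterate. ∎

We let $\mu_s$ record the set $J$ of steered steps. Suppose that $\alpha_r\le\bar\alpha_r$ for constants $\bar\alpha_r$. Normalizing each steered kernel shows that, after any number of steps,
$$\mu_s\text{ restricted to a given }J\ \le\ \Big(\prod_{m\in J\setminus\{s\}}\bar\alpha_{m-1}\Big)\times(\text{the law of a steered exploration}).\tag{5}$$

## Appendix D: Proof of Theorem 2

Fix $i$ and put $z=L/(2(1-q))>L$. Let $\phi(u)=1$ if $u=i$ or $u$ is irregular, and otherwise let $\phi(u)=z^{-1}\sum_{v\in N(u)}\phi(v)$. This is well defined because regular agents link only to older, finished agents. The value $\phi(u)$ is known before date $u+\Delta_u$. With $\Phi_t=\sum_{u\le t}\phi(u)$,
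$$0\le\phi\le1,\qquad\sum_{v\in N(u)}\phi(v)\le z\phi(u),\qquad\deg_i^-(t)\le z\Phi_t.$$
The first two properties also hold in $H_j$, where the total of $\phi$ is at most $\Phi_{j-1}+\Delta_j$.

Apply Lemma 6 to $S_r=\sum_{a\le r}\phi(v_a)$. We may take
$$\Gamma\le(1+o(1))\frac{\Phi_{j-1}+\Delta_j}{pj},\qquad\alpha_r=\frac12\min\Big\{1,\frac L{|K_r|}\Big\}.$$
Indeed, the expected increment from $K_r$ is at most $(1-q)zS_r/|K_r|=LS_r/(2|K_r|)$. If $|K_r|<L$, the oldest of $v_1,\dots,v_r$ must be irregular. Then $S_r\ge1$, and the expected increment from $K_r$ is at most $1-q\le S_r/2$.

*Few steps are steered.* Choose $x<1$ with $x^2>1/2$, then $q'\in(1/2,q)$ and $\xi\in(1,2q')$. Let $g_r$ count the ordinary steps among the first $r$ that increased $|K|$ by at least $xL$. A step decreases $|K|$ by at most $1$, so $|K_r|\ge(xg_r-1)L$. Hence $\alpha_r\le a(g_r)$, where $a(g)=\min\{1/2,C/g\}$.

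Define $\omega(0)=1$ and $\omega(g+1)=\omega(g)(1-\xi a(g)/q')$. This sequence is decreasing, and $\omega(r)\ge cr^{-C}$. By Lemma 5(a), an ordinary step multiplies the mean of $\omega(g_r)$ by at most $1-\xi a(g_r)$. A steered step after $s$ contributes at most $\xi a(g_r)$ times the current value of $\xi^{|J|}\omega(g_r)$. So the $\mu_s$-integral of $\xi^{|J|}\omega(g_r)$ never exceeds $\xi$. After $r$ steps, therefore, $\int\xi^{|J|}d\mu_s\le Cr^C$.

*Total mass.* Split according to whether $|J|>r^{3/4}$. By (5) and Lemma 5(b), the mass of $\{|K_r|<x^2rL\}$ after $r$ steps is at most
$$\eta_r=Cr^C\xi^{-r^{3/4}}+C(r+1)^{r^{3/4}}e^{-cr}.$$
This sequence is summable and does not depend on $L$. The total mass $m_r$ after $r$ steps satisfies $m_s\le1$ and $m_{r+1}\le m_r(1+1/(2x^2r))+\eta_r$. Hence
$$|\mu_s|\le\Big(1+\sum_{r\ge s}\eta_r\Big)\prod_{r=s}^{L-1}\Big(1+\frac1{2x^2r}\Big).$$
Bounded values of $s$ are negligible in (1). So $z^{-1}\sum_sw_s|\mu_s|$ is bounded by a quantity that tends, as $L\to\infty$, to
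$$\frac{2q(1-q)}{1-1/(2x^2)}.$$
This tends to $4q(1-q)$ as $x\uparrow1$.

*Conclusion.* Put $\lambda=4q(1-q)+\epsilon/4$. For large $L$, Lemma 2 gives, w.o.p. and uniformly in $i\ne j$,
$$\mathbb E[\phi(j)\mid\mathcal F_{j-1}]\le\lambda\Phi_{j-1}/j+O(\Delta_j^3/j).$$
By Lemma 1, w.o.p., for all $i\le t$ and $s\le t$,
$$\Phi_s\le3t^{\epsilon/4}+(\lambda+\epsilon/4)\sum_{j\le s}\Phi_{j-1}/j.$$
The discrete Gronwall inequality gives $\Phi_t=O(t^{\lambda+\epsilon/2})$. ∎

## Appendix E: Founders and scores

The remaining proofs use unbounded potentials, so irregular agents need separate treatment. Fix $T_0$ and call the agents born by $T_0$ *founders*. Consider the conditions:

- (C) All founders finish before date $T_0+\Delta_{T_0}$ and link only to founders.
- (F$_j$) All agents reachable from $j$, including $j$, finish by date $j+3\Delta_j$, and every cycle among them consists of founders.

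A *score* is a nonnegative function $\psi$ that vanishes on founders and is defined elsewhere by recursion over friends. We require that $\psi(j)$ be determined once all agents reachable from $j$ have finished, and that
$$\psi(j)=O\Big(1+\sum_{u\text{ a root of }j}\psi(u)\Big),$$
with a deterministic constant independent of $T_0$. If (C) or (F$_j$) fails, put $\psi(j)=0$. Then $\Sigma_j=j+\sum_{u<j-3\Delta_j}\psi(u)$ is $\mathcal F_{j-1}$-measurable.

**Lemma 7** *(Irregular agents are negligible).* With probability tending to $1$ as $T_0\to\infty$, condition (C) holds, every agent $j>T_0$ satisfies (F$_j$), and every irregular $j>T_0$ satisfies $\psi(j)\le j^{-1/3}\Sigma_j$.

*Proof.* Call a stranger meeting of an agent $a$ before date $a+\Delta_a$ *heavy* if it is not close and the partner's score exceeds $a^{-1/2}\sum_{u<a-2\Delta_a^2}\psi(u)$. There are at most $a^{1/2}$ such partners, all known at date $a-1$. So each meeting is heavy with conditional probability $O(a^{-1/2})$.

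Consider the agents born within $\Delta_j^3$ of $j$. The probability that they have a close meeting, together with a second meeting that is close or heavy, is at most $j^{-3/2+o(1)}$. With probability tending to $1$, this happens for no $j>T_0/2$. We may also assume that $\mathcal E_j$ holds and that $j$ finishes before date $j+\Delta_j$ for all these $j$, and that no agent in $[T_0-\Delta_{T_0},T_0]$ is irregular. This gives (C).

Every irregular non-founder now has a close meeting. A link from a non-founder $u$ to a younger agent $u'$ requires $u$ to be irregular and $u'<u+\Delta_u$. Then $u'$ is regular, and all its friends are older than $u$. This excludes cycles of non-founders. It also shows that everyone reachable from $j$ was born before $j+\Delta_j$, which gives (F$_j$).

Let $j$ be irregular. Each root of $j$ from a meeting that is not close has score at most $j^{-1/2}\Sigma_j$. A root from a close meeting has itself no close or heavy meeting, so its own roots have scores $O(j^{-1/2}\Sigma_j)$. Applying the score bound twice gives $\psi(j)=O(j^{-1/2}\Sigma_j)$. ∎

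Let $\mathcal A_j$ be the event that (C) holds and that, for all $u\in(T_0,j]$, the conclusions of Lemma 7 hold for $u$, together with $\mathcal E_u$ and the w.o.p. properties of $H_u$ in use. These events decrease in $j$. Their intersection $\mathcal A$ has probability tending to $1$ as $T_0\to\infty$.

For large $j$, let $\mathcal A_j'\in\mathcal F_{j-1}$ be the intersection of $\mathcal A_{j-3\Delta_j-1}$, $\mathcal E_j$ and the properties of $H_j$. Then $\mathcal A_j\subseteq\mathcal A_j'\subseteq\mathcal A_u$ for $u<j-3\Delta_j$. Put
$$\nu_j=\mathbb E[\psi(j);\mathcal A_j],\qquad\bar\nu_j=\frac1j\sum_{u<j}\nu_u.$$
These are finite, and $\mathbb E[\Sigma_j;\mathcal A_j']\le j(1+\bar\nu_j)$. By Lemma 2(a),
$$\mathbb E[\psi(j);\mathcal A_j,\ j\text{ irregular}]=O(j^{-1/4})(1+\bar\nu_j).\tag{6}$$

## Appendix F: Proof of Theorem 3

We show that every agent has a short path to a founder and then apply Lemma 4. Put
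$$z=L^{1/4},\qquad R=\lceil L^{7/8}\rceil,\qquad W=\lceil L^{1/20}\rceil.$$
Give each root link *length* $1$. Give any other link $j\to v$ the length $\ell(j,v)=\ell(j,u)+\ell(u,v)$, where $u$ is the first-acquired friend of $j$ among those linking to $v$ at the time of the meeting. A link of length $\ell$ from $u$ ends in $B_\ell(u)$. A link is *long* if its length exceeds $R$.

Call $u$ a *gateway* at date $t$ if, in $G^t$, either

(a) $u$ or one of its friends was born by date $te^{-W}$, or

(b) some walk of at most $W+2$ links from $u$ ends with a long link.

**Lemma 8** *(Gateways are common).* For $0<q<1/2$ and large $L$, w.o.p. there are at least $ct/W$ gateways at date $t$.

*Proof.* Let $T=\lfloor te^{-W}\rfloor$ and $t'=\lfloor t/2\rfloor$. For $T<j\le t'$, let $\pi_j$ be the probability that the exploration of $H_j$ selects an agent that has a long link in $G^{j-1}$. Put $\delta_j=\pi_j+4R/L$.

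*Step 1: without long links, overlap is small.* Put $\rho=(L+1)R$. Call the exploration *clean at step $r$* if none of $v_1,\dots,v_r$ has a long link and the roots among them are $\rho$-plain with disjoint $\rho$-balls. By Lemma 3, it is clean at step $L$ with probability at least $1-\pi_j-o(1)$.

Suppose it is clean at step $r$. Then $Q_r$ lies in the forest of these balls, at depth at most $rR$. All chosen agents are regular, so $|K_r|\ge L\ge r$. Each agent is a friend of at most $R$ members of $K_r$ that have no long link, because they must be among its $R$ nearest ancestors. A new root that preserves cleanness has no friend in $Q_r$. Hence
$$\mathbb E\big[|N(v_{r+1})\cap Q_r|;\ \text{clean at }r+1\mid\text{past}\big]\le R|Q_r|/|K_r|\le2R.$$
Since $|K_{r+1}|\ge|K_r|+L-1-|N(v_{r+1})\cap Q_r|$, we obtain
$$\mathbb E\big[rL-|K_r|\big]\le\delta_jrL.\tag{7}$$

*Step 2: with small overlap, old agents keep their share.* Put $g_k(u)=1$ for $u\le T$ and all $k\ge0$. For $u>T$, put $g_0(u)=0$. Let $g_{k+1}(u)$ be the mean of $g_k$ over $N(u)$ if $u$ is regular, and $0$ otherwise. For every regular $u$, including $u\le T$, that mean equals $g_{k+1}(u)$.

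Let $y=2q$. Then $y<1$ and $f(y)<y$. Let $\varepsilon(s)\ge0$ be the least number such that, for every $k$, the mean of $g_k$ over agents born by $s$ is at least $1-y^k-\varepsilon(s)$. Thus $\varepsilon(T)=0$.

The mean of $g_k$ over $K_r$ is at least
$$\frac1{rL}\Big(\sum_{m\le r}\sum_{v\in N(v_m)}g_k(v)-(rL-|K_r|)\Big).$$
By (7) and the probability of cleanness,
$$\mathbb Eg_k(v_{r+1})\ge q\big(1-y^k-\varepsilon(j-1)\big)+\frac{1-q}r\sum_{m\le r}\mathbb Eg_{k+1}(v_m)-3\delta_j.$$
Define $a_1=1$ and $a_{r+1}=q+(1-q)y\,r^{-1}\sum_{m\le r}a_m$. Induction on $r$ gives
$$\mathbb Eg_k(v_r)\ge1-a_ry^k-\varepsilon(j-1)-3\delta_j/q.$$
By (1), $L^{-1}\sum_{r\le L}a_r\to f(y)<y$. So for large $L$, Lemma 2 shows that the conditional mean of $g_k(j)$ for a new agent $j$ is at least $1-y^k-\varepsilon(j-1)-4\delta_j/q$, for every $k$.

Apply Lemma 1 with tolerance $t^{-1/3}$, for all $k\le t$ and $T<s\le t'$. Larger $k$ need no separate treatment, since $g_k=g_t$ on these agents and $y^t=o(1)$. W.o.p.,
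$$\varepsilon(s)\le I(s)+o(1),\qquad I(s)=\frac1s\sum_{T<j\le s}\big(\varepsilon(j-1)+4\delta_j/q\big).$$
It follows that $I(s)-I(s-1)\le5\delta_s/(qs)$. Therefore
$$\varepsilon(t')\le C\Big(\frac{RW}L+\sum_{T<j\le t'}\frac{\pi_j}j\Big).\tag{8}$$

*Step 3: the two cases.* If $\varepsilon(t')\le(1-y)/2$, then $g_1>0$ for at least $ct$ agents born by $t'$. These are gateways of kind (a).

Otherwise, since $RW/L\to0$ as $L\to\infty$, (8) gives $\sum_j\pi_j\ge cT$. By Lemmas 1 and 2, at date $t'$ at least $ce^{-W}t$ agents have a friend with a long link.

Divide $(t',t]$ into $W$ nearly equal intervals. Suppose that at the start of one, $\xi t$ agents have a walk of at most $k$ links ending with a long link. An agent born in that interval chooses one of them as a root with probability at least $c\min\{1,L\xi\}$. By Lemmas 1 and 2, at the end of the interval at least
$$c\min\{1,L\xi\}\,t/W\ge\min\{c/W,\,3\xi\}\,t$$
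agents have such a walk of at most $k+1$ links. Since $3^We^{-W}\ge1$, after $W$ intervals there are at least $ct/W$ gateways of kind (b). ∎

*A score that limits every path.* Call $j$ *unlucky* if none of its friends is a gateway at date $j-1$. Put $M(j)=2^R$ for unlucky agents and $M(j)=1$ for the others. For non-founders, define
$$\psi(j)=1+\frac{M(j)}z\sum_{v\in N(j)}2^{\ell(j,v)}\psi(v).$$
Then $\sum_{v\in N(u)}2^{\ell(u,v)}\psi(v)\le z\psi(u)$ for every $u$, including founders. Tracing each friend back to a root shows that $\psi$ is a score. Include Lemma 8, and Lemma 5 with $x=q$, in the events $\mathcal A_j$.

On $\mathcal A_j'$, apply Lemma 6 to $S_r=\sum_{a\le r}2^{\ell(j,v_a)}\psi(v_a)$, omitting all terms from the first recent agent onward. We may take
$$\Gamma=\frac{3\Sigma_j}{pj},\qquad\alpha_r=\frac z{|K_r|}\le\bar\alpha_r=\frac z{L-r+1}.$$
Since $\prod_{r<L}(1+2\bar\alpha_r)\le L^{2z}$, we have $\int2^{|J|}d\mu_s\le2L^{2z}$ at every stage.

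For $r\ge\sqrt L$, (5) and Lemma 5(b) bound the mass of $\{|K_r|<q^2rL\}$ by
$$2L^{2z}\big(2^{-r^{3/4}}+Ce^{-cr}\big)\le L^{-3}.$$
So the total mass satisfies $m_{r+1}\le m_r(1+2z/L)$ for $r<\sqrt L$, and $m_{r+1}\le m_r(1+z/(q^2rL))+zL^{-3}$ afterwards. Hence $|\mu_s|\le2$ for large $L$.

By Lemma 8, each ordinary step selects a gateway with probability at least $c/W$. Splitting at $|J|=L/2$, the mass of unlucky lists is at most
$$2L^{2z}\big(2^{-L/2}+e^{-cL/W}\big)\le2^{-R}.$$
Therefore $\mathbb E[M(j)S_L]\le3L\Gamma$ in the exploration. Lemma 2 and (6) give $1+\nu_j\le11L^{3/4}(1+\bar\nu_j)$ for large $j$. Thus $\nu_j=O(j^{11L^{3/4}})$. By Markov's inequality and Borel–Cantelli, almost surely on $\mathcal A$,
$$\max_{j\le t}\psi(j)\le t^{12L^{3/4}}\quad\text{for all large }t.\tag{9}$$

*A short path to a founder.* Start from a non-founder $j\le t$ and repeat the following *move*. From an unlucky agent, follow any link. From any other agent $u$, go to a friend that is a gateway at date $u-1$, and then follow the links that make it a gateway. Stop at the first founder. On $\mathcal A$ this happens after a finite number $k$ of links.

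Disregard the last move. Among the others, let $k_2$ count those through gateways of kind (a), and let $k_1$ count the rest. Then
$$k\le(W+3)(k_1+1)+2k_2.$$
Each of the $k_1$ moves starts at an unlucky agent or uses a long link. The definition of $\psi$ and (9) give
$$2^{Rk_1}z^{-k}\le\psi(j)\le t^{12L^{3/4}}.$$
Each of the $k_2$ moves multiplies the label by at most $e^{-W}$. By (F$_u$), the label at most doubles before the first of these moves and between consecutive ones. Hence $k_2\le\log t/(W-1)$.

As $L\to\infty$, both $W^2L^{3/4}/R$ and $W\log z/R$ tend to zero. So for large $L$ and then large $t$, these inequalities give $k\le k_t:=\lfloor3\log t/W\rfloor$.

The path lies in $G^{2t}$. Taking the founders as the target set, $V_{k_t}(2t)\ge pt/2$. Apply Lemma 4 $k_t-1$ times. All lower bounds stay above $\sqrt t$ and all dates below $t^2$, so the logarithmic errors can be absorbed into $c$. We get
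$$V_1(2^{k_t}t)\ge(cL^{-2})^{k_t}\,pt/2.$$
Taking $t=\lfloor s^{1-3/W}\rfloor$ gives $V_1(s)\ge s^{1-C(\log L)/W}$ for all large $s$. For large $L$ we have $C(\log L)/W<L^{-1/21}$. Since $V_1(s)\le T_0+\sum_{i\le T_0}\deg_i^-(s)$ and $\mathbb P(\mathcal A)\to1$, the first claim follows.

If $p=1$, every agent other than $1$ links at birth to an older agent. Every founder is then within distance $T_0$ of agent $1$, and the same argument applies with target set $\{1\}$. ∎

## Appendix G: Proof of Theorem 4

Put $\phi=1$ on founders, and $\phi(u)=e^{-1}\sum_{v\in N(u)}\phi(v)$ elsewhere. Then $\phi\ge1$, and $\phi(v)\le e\phi(u)$ for every link $u\to v$. So $\psi=\log\phi$ is a score. Fix $T_0$ with $\mathbb P(\mathcal A)\ge1/2$.

On $\mathcal A_j'$, explore $H_j$ with $\phi$ replaced by $1$ on recent agents. Call founders and recent agents *sinks*. Let $\tau$ be the first step that selects a sink, or $L$ if there is none. We claim that
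$$\mathbb E\sum_{r<\tau}\frac1{|K_r|}\le\frac{11}{30}.\tag{10}$$

Order the agents with the sinks first and every other agent after all its friends. This is possible because there is no cycle of non-sinks. For $r<\tau$, each chosen agent is preceded by its $L$ friends, all of which lie in $Q_r$. So the first $L$ members of $Q_r$ lie in $K_r$. The $m$-th of them, unless it is a sink, has at least $L-m+1$ friends outside $Q_r$.

Let $M_r=|Q_r|$, except that selecting a sink after step $1$ counts as an increase of $L$. For $r<\tau$,
$$\mathbb E[M_{r+1}-M_r\mid\text{past}]\ge\frac{L(L+1)}{2|K_r|}.$$
Stop at $\tau$ or when $M_r\ge7L$, whichever comes first. The total increase from $M_1=L+1$ is at most $7L$. So the terms of (10) before stopping have expected sum at most $14/(L+1)\le1/5$. Each later term has $|K_r|\ge6L$, and these terms sum to at most $1/6$. This proves (10).

Let $S_r=\sum_{a\le r}\phi(v_a)$. For $r<\tau$, the inequality $\log(1+x)\le x$ gives
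$$\mathbb E[\log S_{r+1}-\log S_r\mid\text{past}]\le e/|K_r|.$$
On an admissible list, steps after $\tau$ occur only if a founder was selected, and each multiplies $S_r$ by at most $1+e$. On such a list,
$$\psi(j)=\log S_L-1\le\log S_\tau-1+2L\,\mathbf 1\{\text{a founder is selected}\}.$$

Let $\pi_j$ now be the unconditional probability that $j$ is a regular agent with a founder among its friends. Note that $\log S_\tau\ge0$ and $11e/30<1-1/400$. Combining (10), Lemma 2 and (6), for large $j$,
$$\nu_j\le\big(1+O(j^{-1/4})\big)\bar\nu_j-\frac p{1000}+3L\pi_j.$$
Since $\bar\nu_{j+1}-\bar\nu_j=(\nu_j-\bar\nu_j)/(j+1)$, we first obtain $\bar\nu_j=O(\log j)$. Summing again and using $\bar\nu_j\ge0$,
$$\sum_{j\le t}\frac{\pi_j}j\ge\frac p{3000L}\log t-O(1).$$
By partial summation, $\limsup t^{-1}\sum_{j\le t}\pi_j>0$. Finally, $\sum_{i\le T_0}\mathbb E\deg_i^-(t+\Delta_t)\ge\sum_{j\le t}\pi_j$. So some $i\le T_0$ has the required property. ∎

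## Appendix H: Proofs of the corollaries

Corollary 1 follows from Theorems 1 and 2 for $q>1/2$, from Theorem 1 for $q=1/2$, and from Theorem 3 for $q<1/2$, together with $\deg_i^-(t)\le t$. Almost sure lower exponents imply the same lower exponents in expectation. The w.o.p. upper bound implies the upper bound in expectation.

For Corollary 2, the hypotheses give $1/2\le q_1<q_2<1$, so $b(q_1)>b(q_2)$. Apply Corollary 1 to each type, with $\epsilon$ smaller than half the difference.

For Corollary 3, $L=3$ gives $F(z)/z=(z+6+8/z)/15$, whose minimum is $(6+4\sqrt2)/15$. For $L=4$,
$$\frac{F(z)}z=\frac{z^2+18z+162/z+99}{280}.$$
The sum $z^2+18z+162/z$ is at least $4+108$ for $z\ge2$, and at least $117$ for $z\le2$. Hence $\beta_4(0)\ge211/280$. ∎
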